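# THE REGRET OF THE POSTERIOR RESPONSE: A TWO-SIDED FORMULA WITH AN OPTIMAL REMAINDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent facing an unseen partner can watch it for a few episodes, form a posterior over $n$ candidates and best-respond to that posterior. A recent theorem bounds the regret of this response by pairwise conflict times residual odds. But that bound can miss the true exponent by an unbounded factor, and the true exponent, found by Park and Lee, is a limit for fixed $n$ whose proof pays a factor $2^n$. We bound the regret from both sides at every sample size. Let $\Phi_\alpha$ be the value of identification that remains when the prior is discounted by Rényi evidence of order $\alpha$ from the worst reference partner. For every finite game and every $s\in(0,1)$, the Bayes regret lies between $n^{-1/s}\Phi_{1+s}$ and $n^{1/s}\Phi_{1-s}$. If the log-likelihood ratios of an episode are bounded by $\Lambda$, the negative log regret differs from $\Gamma=\log(1/\Phi_1)$ by at most $2\sqrt{c\,\Gamma\log n}+O((1+\Lambda)\log n)$. The constant $c=c(\Lambda)$ is explicit, and it is optimal in both directions for every $\Lambda$. For arbitrary observation policies we also prove time-uniform tail bounds that contain the earlier theorem as a special case.

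## 1 INTRODUCTION

An agent that joins an unfamiliar teammate has to act before it knows exactly who the teammate is (Stone et al., 2010). Full identification is seldom needed. Many candidate partners may share a good response, and confusing them costs nothing. The agent loses return only when the candidates that remain plausible cannot all be served by one policy.

The type-based approach keeps a posterior over the candidates and responds to it (Albrecht et al., 2016). The paper that introduced test-time best response (Anonymous, 2027, henceforth TTBR) proves a finite-observation guarantee for this response. It measures conflict between two partners at a time, and evidence by the Bhattacharyya coefficient between the true partner and each rival. It has no converse, so it does not say how much regret the response actually incurs.

Statistical decision theory supplies converses, mostly in the limit. The error exponent is classical for identifying a hypothesis (Chernoff, 1952; Kanaya & Han, 1995) and is known for excluding one (Mishra et al., 2024). Park & Lee (2026) found it for every finite decision problem: it is the least multivariate Chernoff information of a group of hypotheses with no common optimal action. Their proof takes a union bound over these groups and loses a factor $n2^n$. With hundreds of candidates, that factor can exceed everything the observation has earned. Appendix A discusses further related work.

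This paper asks: *what is the regret of the posterior response when the class is large and the observation is finite?* We answer by measuring evidence from a *reference partner*, which need not belong to the class. One reference partner, built online, controls the likelihoods of all candidates on every record. This removes the union bound over groups.

We contribute: (1) time-uniform tail bounds for any observation policy, one containing the TTBR theorem and one computable without knowing the partner (Theorem 1); (2) our main result, a two-sided bound on the Bayes regret for every finite game, prior and number of episodes, with an explicit remainder under bounded likelihood ratios (Theorem 2); (3) the Park–Lee exponent for classes that grow subexponentially with the number of episodes (Corollary 1); (4) games showing that the leading constant of the remainder is optimal on both sides (Theorem 3).

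## 2 PRELIMINARIES

**Games and regret.** We use the two-player cooperative games of TTBR, with finite state, action and observation sets and a finite horizon. The *ego* chooses a policy $\pi$. The partner is one of $\tau_1,\dots,\tau_n$, where $n\ge2$, with prior $p_i>0$. Write $r_i(\pi)=\max_{\pi'}V(\pi',\tau_i)-V(\pi,\tau_i)$ for the regret against type $i$, and scale the return $V$ so that $r_i\in[0,1]$. For $x\in[0,\infty)^n$ the *value of identification* is
$$\mathrm{VI}(x)=\min_\pi\sum_i x_i\,r_i(\pi).$$
It is continuous, nondecreasing in each coordinate and positively homogeneous.

**Records and the posterior.** Let $h_t$ be the whole record before the partner's $t$-th action $a_t$. For any rule $q$ mapping records to action distributions, put $L_q=\prod_{t\le N}q(a_t\mid h_t)$, and abbreviate $L_i=L_{\tau_i}$. The posterior is $b_N(i)\propto p_iL_i$. A *posterior response* $\pi_b$ minimises $\sum_i b_N(i)r_i(\pi)$. Hence, for every type $\theta$ and policy $\pi$,
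$$p_\theta L_\theta\,r_\theta(\pi_b)\le\sum_k p_kL_k\,r_k(\pi).\tag{1}$$

**The guarantee to be improved.** Fix a best response $\mathrm{BR}(\tau_\theta)$. Part (i) of TTBR's Theorem 1 is (1) with $\pi=\mathrm{BR}(\tau_\theta)$. For part (ii), let
$$\bar\kappa_\theta=\max_k r_k(\mathrm{BR}(\tau_\theta)),\qquad S_\theta=\sum_{k\ne\theta}\sqrt{p_k/p_\theta},\qquad H_N(k)=-\sum_{t\le N}\log\sum_a\sqrt{\tau_\theta(a\mid h_t)\tau_k(a\mid h_t)}.$$
It states that for each $N$, $d\ge0$ and $\eta\in(0,1]$,
$$\mathbb P_\theta\Big(\min_{k\neq\theta}H_N(k)\ge d\ \text{ and }\ r_\theta(\pi_b)>\bar\kappa_\theta S_\theta^2e^{-2d}/\eta^2\Big)\le\eta.\tag{2}$$

**Protocol.** Theorem 1 allows any ego. The other results concern TTBR's observation protocol, in which a fixed blueprint plays $E$ independent episodes. Under type $i$ an episode record has law $P_i$ on a finite set $\mathcal Y$. With several seats, one episode on each seat counts as one record. The *Bayes regret* is
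$$B_E=\sum_\theta p_\theta\,\mathbb E_\theta[r_\theta(\pi_b)]=\sum_{y\in\mathcal Y^E}\mathrm{VI}\big((p_iP_i^{\otimes E}(y))_i\big).\tag{3}$$
It also controls individual types. We have $\mathbb E_\theta[r_\theta(\pi_b)]\le B_E/p_\theta$, and every way of choosing a response from the data has expected regret at least $B_E$ against some type.

**Divergences.** The Rényi divergence is $D_\alpha(q\|P)=\frac1{\alpha-1}\log\sum_yq(y)^\alpha P(y)^{1-\alpha}$, and $D_1$ is the Kullback–Leibler divergence. It is lower semicontinuous in $q$ and nondecreasing in $\alpha$. On a finite set it tends to $D_1$ as $\alpha\to1$ (van Erven & Harremoës, 2014). Logarithms are natural.

## 3 RESULTS: REGRET FROM A REFERENCE PARTNER

§3.1 defines the quantity that governs the regret, §3.2 constructs the reference partner, and §3.3 combines the two.

### 3.1 Which partners must be told apart?

An observation can mislead the agent when some behaviour resembles several types at once and no response suits all of them.

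**Definition 1 (residual conflict).** The *residual conflict* of order $\alpha>0$ after $E$ episodes is
$$\Phi_\alpha=\max_{q}\ \mathrm{VI}\Big(\big(p_i\,e^{-E\,D_\alpha(q\|P_i)}\big)_{i\le n}\Big),$$
where $q$ ranges over the laws of a single episode.

The definition keeps the form of conflict times odds, but it chooses the response after seeing which types remain plausible.

Call a group $T\subseteq[n]$ *conflicting* if no policy is a best response to all its members. If no group conflicts, then $B_E=\Phi_\alpha=0$, so we assume that some group does. Taking minima over conflicting groups $T$, define
$$C_\alpha=\min_T\min_q\max_{i\in T}D_\alpha(q\|P_i),\qquad \delta=\Big(\min_ip_i\Big)\min_T\min_\pi\sum_{i\in T}r_i(\pi)>0.$$

**Proposition 1 (conflicting groups).** *For every $\alpha>0$, $\ \delta\,e^{-EC_\alpha}\le\Phi_\alpha\le e^{-EC_\alpha}$. Moreover, $C_1$ is the exponent of Park & Lee (2026), the least multivariate Chernoff information of a conflicting group.*

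All proofs are given in Appendix C. Unlike $C_1$, the residual conflict retains the prior and the sizes of the regrets. This is why Theorem 2 needs no lower bound on either.

### 3.2 One reference partner for all likelihoods

Fix $s\in(0,1)$. For a rule $q$, the *evidence* against type $i$ along a record is
$$K_N(q,i)=\sum_{t\le N}D_{1-s}\big(q(\cdot\mid h_t)\,\big\|\,\tau_i(\cdot\mid h_t)\big)\in[0,\infty].$$
For $s=\tfrac12$ and $q=\tau_\theta$ this equals $2H_N(i)$. With that reference, evidence controls likelihood only on average. A suitable reference makes the control deterministic.

**Lemma 1 (the balanced reference).** *For any weights $w_i>0$ there is a rule $\hat q$, depending only on the class, $s$ and $w$, with the following property. On every record and for every $N$ there are numbers $W_i\ge0$ such that*
$$\sum_iW_i=\sum_iw_i\qquad\text{and}\qquad w_i^{1/s}L_i=W_i^{1/s}\,L_{\hat q}\,e^{-K_N(\hat q,i)}\quad\text{for all }i.$$

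At each step $\hat q$ plays an Augustin mean of the candidates' predictions (Augustin, 1978; Nakiboğlu, 2019). The construction is an instance of defensive forecasting, and $\hat q$ is a Rényi analogue of the leading strategies of Vovk (2006). Since the identity holds for all types at once, any nondecreasing homogeneous function of the likelihoods can be bounded by the same function of the evidence.

### 3.3 The regret of the posterior response

**Theorem 1 (tail bounds for any ego).** *Let $s\in(0,1)$, $\eta\in(0,1]$ and $S=\sum_{k\ne\theta}(p_k/p_\theta)^s$. Let $\hat q$ be the rule of Lemma 1 for $w_i=p_i^s$. Each of the following holds with $\mathbb P_\theta$-probability at least $1-\eta$, simultaneously for all $N$ and all policies $\pi$:*

*(i)* $\quad r_\theta(\pi_b)\le r_\theta(\pi)+(S/\eta)^{1/s}\,\max_{k\ne\theta}\ r_k(\pi)\,e^{-K_N(\tau_\theta,k)}$;

*(ii)* $\quad r_\theta(\pi_b)\le\eta^{-1}(1+S)^{1/s}\,\max_k\ r_k(\pi)\,e^{-K_N(\hat q,k)}$.

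Part (i) is a direct extension of TTBR's argument, and it gives (2) when $s=\frac12$ and $\pi=\mathrm{BR}(\tau_\theta)$. Its price for confidence is $\eta^{-1/s}$, which explodes as the evidence approaches Kullback–Leibler strength. Part (ii) pays only $\eta^{-1}$ at every order. Under a uniform prior its right side does not involve $\theta$, so the agent can evaluate it from the record.

For independent episodes the balanced reference gives a bound with a converse.

**Theorem 2 (two-sided regret formula).**

*(i) For every game, class, prior, $E\ge1$ and $s\in(0,1)$,*
$$n^{-1/s}\,\Phi_{1+s}\ \le\ B_E\ \le\ n^{1/s}\,\Phi_{1-s}.$$
*The lower bound holds for every $s>0$.*

*(ii) Suppose also that $P_i(y)\le e^\Lambda P_j(y)$ for all $i,j,y$, where $\Lambda>0$. Put*
$$\Gamma=\log\frac1{\Phi_1},\qquad\Gamma'=\Gamma+\log2,\qquad c=\frac{\Lambda^2}{2(e^{-\Lambda}-1+\Lambda)}\in\Big[1,\,1+\frac\Lambda2\Big].$$
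*Then*
$$\Gamma-2\sqrt{c\,\Gamma\log n}\ \le\ \log\frac1{B_E}\ \le\ \Gamma'+2\sqrt{c\,\Gamma'\log n}+\tfrac23\Lambda\log n.$$

Part (i) allows deterministic partners, zero likelihoods and indistinguishable types. No constant in either part depends on the number of policies, records or conflicting groups. Part (ii) determines $\log(1/B_E)$ to a factor $1+o(1)$ whenever $\Gamma/((1+\Lambda)\log n)\to\infty$.

**Corollary 1 (the exponent, for fixed and growing classes).** *(i) For a fixed problem, $E^{-1}\log(1/B_E)\to C_1$. (ii) Along any sequence of problems that satisfy the hypothesis of Theorem 2(ii) and have $(1+\Lambda)\log n+\log(1/\delta)=o(EC_1)$,*
$$\log(1/B_E)=(1+o(1))\,EC_1.$$

Part (i) is the theorem of Park & Lee (2026) for finite records. Part (ii) extends it. For example, with a uniform prior, regrets in $\{0,1\}$ for deterministic policies, $\Lambda$ bounded and $C_1$ bounded away from zero, it allows $n=e^{o(E)}$. In the same setting the factor $n2^n$ is negligible only for $n=o(E)$.

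## 4 SHARPNESS AND COMPARISONS

### 4.1 Shortlist games

In a *shortlist game* the ego names $m$ of the $n$ types. It has regret 1 if it omits the partner and 0 otherwise. The prior is uniform, and each observed episode reveals one symbol $a\in[n]$ with law
$$P_i(a)=\frac{e^{-\Lambda\mathbf 1\{a=i\}}}{n-1+e^{-\Lambda}}.$$
These laws satisfy the hypothesis of Theorem 2(ii), and Appendix B realises them in a cooperative game. We fix $\Lambda>0$, write $\varphi(x)=e^{-x}-1+x$, set $\mu=\lceil\log^2n\rceil$ and $E=\mu n$, and let $n\to\infty$.

### 4.2 Results

**RQ1: Can the remainder be reduced?** Its leading constant cannot, on either side or for any $\Lambda$.

**Theorem 3 (optimality of the remainder).** *Fix $\xi\in(0,1)$. In both cases below, $\Gamma=\mu\varphi(\Lambda)+O(\log n)$ and $EC_1=\mu\varphi(\Lambda)+o(1)$.*

*(i) If $m=\lfloor n^{(1-\xi^2)/2}\rfloor$, then $\ \log(1/B_E)\le\Gamma-(2\xi-o(1))\sqrt{c\,\Gamma\log n}$.*

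*(ii) If $m=n-1$, then $\ \log(1/B_E)\ge\Gamma+(2\xi-o(1))\sqrt{c\,\Gamma\log n}$.*

Here $\sqrt{\Gamma\log n}$ has order $\log^{3/2}n$, so it dominates the $O(\log n)$ terms, and $\xi$ can be arbitrarily close to 1. Theorem 2(i) is therefore sharp as well. If either power $1/s$ could be replaced by $\beta/s$ for a fixed $\beta<1$, the proof of Theorem 2(ii) would give the constant $2\sqrt\beta$ on that side, contradicting Theorem 3.

**RQ2: How much is gained over the pairwise bound?** In these games $H_N(k)=(1+o(1))\,\mu(1-e^{-\Lambda/2})^2$, which is less than $\mu$ for large $n$. Also $S_\theta=n-1$, and $\bar\kappa_\theta\ge1/(n-1)$ because every shortlist containing $\theta$ omits a rival. So (2) is vacuous for $\eta\le e^{-\mu}$.

With deterministic shortlists, $B_E$ is the prior-averaged probability of any regret. By Theorem 2 it equals $e^{-(1+o(1))\mu\varphi(\Lambda)}$. Since $\varphi(\Lambda)>\Lambda-1$, the exponent improves by a factor that is unbounded in $\Lambda$.

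**RQ3: How much is gained over the asymptotic exponent?** The game of Theorem 3(i) has $\binom n{m+1}\ge2^m$ minimal conflicting groups for large $n$, while $EC_1=O(\log^2n)$. The bound obtained by summing $e^{-EC_1}$ over them is vacuous, whereas Corollary 1(ii) gives the correct exponent.

The two games of Theorem 3 also have the same $EC_1$ up to $o(1)$. Yet their log regrets differ by at least $(4\xi-o(1))\sqrt{c\,\Gamma\log n}$, which the exponent alone cannot detect.

## 5 LIMITATIONS AND CONCLUSION

Like the theorem they improve, these results concern the exact posterior response to a partner inside the class. They do not cover misspecification, averaged per-episode posteriors or the anchored objective that TTBR deploys. The two-sided formula needs independent episodes with a common law; for an ego that adapts between episodes, Theorem 1 gives upper bounds only. We treat finite records, whereas Park & Lee allow general observation spaces. The bound $\Lambda$ applies to a whole episode and may be large when episodes are long. We give no efficient algorithm for computing $\Phi_\alpha$.

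Within that scope, the regret of the posterior response is governed by the conflict that survives the evidence from the worst reference partner. Under bounded likelihood ratios, the size of the class changes the log regret by at most $2\sqrt{c\,\Gamma\log n}$ to leading order, and this amount is approached in both directions.

## A RELATED WORK

**Regret exponents.** Moscarini & Smith (2002) study the large-sample value of information when pairs of states govern it. Park & Lee (2026) is the closest work, and our conflicting groups are their incompatible subsets. Theorem 2 replaces their limit by finite-sample bounds with optimal leading dependence on $n$.

**Finite-sample bounds.** Pensia et al. (2024) determine the sample complexity of testing two hypotheses up to constants. The decision-estimation coefficient (Foster et al., 2021) also optimises over a reference model and pays $\log n$ for a finite class. It handles interaction, but it uses Hellinger distance and does not aim at the exact exponent.

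**Change of measure.** Reference laws and Rényi divergences are standard in channel coding (Gallager, 1965; Shannon et al., 1967; Augustin, 1978). The lower bound in Theorem 2(i) is a Rényi change of measure of the kind used by Atar et al. (2015) and, for hypothesis exclusion, by Ji et al. (2025). To our knowledge, the upper bound for arbitrary regret functions and the optimal remainder are new.

**Defensive forecasting.** Choosing predictions so that a mixture of test supermartingales cannot grow is an established technique (Chernov et al., 2010). Vovk (2006) used it to tie each expert's excess loss to its divergence from one leading forecaster. Vovk (2009) relates the betting capital against two forecasters to their cumulative $\alpha$-divergence. Lemma 1 applies these ideas, and we claim no novelty for the technique.

## B THE SHORTLIST GAMES

At the first step a partner of type $i$ emits a symbol with law $P_i$. At the same moment, without seeing that symbol, the ego either ends the episode or commits to a list of exactly $m$ types. After a commitment the partner announces its index, and the team earns 1 if that index is on the list. All other rewards are zero.

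The blueprint always ends the episode, so an observed episode reveals only the symbol. Every type has optimal value 1, and $r_i(\pi)$ is the probability that $\pi$ does not list $i$. Thus $\mathrm{VI}(x)$ is the sum of the $n-m$ smallest entries of $x$. A group conflicts exactly when it has more than $m$ members.

## C PROOFS

We use three standard facts.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale starting at $M_0$ stays at most $M_0/\eta$ at all times with probability at least $1-\eta$.
- **Bernstein's bound** (Boucheron et al., 2013, Ch. 2). If $\mathbb EX=0$ and $X\le b$ with $b>0$, then $\log\mathbb Ee^{sX}\le\frac{s^2\,\mathbb EX^2}{2(1-bs/3)}$ for $0<s<3/b$.
- **Negative association** (Joag-Dev & Proschan, 1983). Multinomial counts $N_i$ satisfy $\mathbb P(\text{all }N_i<t)\le\prod_i\mathbb P(N_i<t)$, and the events $\{N_i\le t\}$ are pairwise nonpositively correlated.

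**Geometric mixtures.** Let $T$ be a nonempty group whose laws have a nonempty common support $\mathcal Y_T$. For a probability vector $\lambda$ on $T$, define on $\mathcal Y_T$
$$G_\lambda=\prod_{i\in T}P_i^{\lambda_i},\qquad I(\lambda)=-\log\sum_{y\in\mathcal Y_T}G_\lambda(y),\qquad q_\lambda=e^{I(\lambda)}G_\lambda.$$
The multivariate Chernoff information of $T$ is $\max_\lambda I(\lambda)$, or $\infty$ if $\mathcal Y_T$ is empty. Every law $q$ on $\mathcal Y_T$ satisfies
$$\sum_{i\in T}\lambda_iD_1(q\|P_i)=D_1(q\|q_\lambda)+I(\lambda).\tag{4}$$

**Lemma 2 (a standard duality).** *If real numbers $t_i$ satisfy $\sum_{i\in T}\lambda_it_i\ge I(\lambda)$ for all $\lambda$, then some $\lambda$ has $D_1(q_\lambda\|P_i)\le t_i$ for all $i\in T$.*

*Proof.* Let $\lambda$ maximise $I(\lambda)-\sum_j\lambda_jt_j$. The derivative of $I$ at $\lambda$ towards vertex $i$ is $-\mathbb E_{q_\lambda}\log(P_i/G_\lambda)=D_1(q_\lambda\|P_i)-I(\lambda)$. Optimality therefore gives $D_1(q_\lambda\|P_i)-t_i\le I(\lambda)-\sum_j\lambda_jt_j\le0$. □

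**Proof of Proposition 1.** For any $q$, the group $\{i:D_\alpha(q\|P_i)<C_\alpha\}$ does not conflict. A common best response to it has weighted regret at most $\sum_ip_ie^{-EC_\alpha}$, which gives the upper bound. For the lower bound, take the $T$ and $q$ that attain $C_\alpha$ and drop the types outside $T$.

By (4), $\min_q\max_{i\in T}D_1(q\|P_i)\ge\max_\lambda I(\lambda)$. Lemma 2 with every $t_i=\max_\lambda I(\lambda)$ gives equality. If $\mathcal Y_T$ is empty, both sides are infinite. □

**Proof of Lemma 1.** Start with $W_i=w_i$, and suppose the claim holds after $t-1$ actions. Write $\tau_i$ for $\tau_i(\cdot\mid h_t)$, and put
$$\lambda_i=\frac{W_i}{\sum_jw_j},\qquad J=\{i:\lambda_i>0\},\qquad A_i(q)=\sum_aq(a)^{1-s}\tau_i(a)^s=e^{-sD_{1-s}(q\|\tau_i)}.$$
Let $q=\hat q(\cdot\mid h_t)$ maximise $\prod_{i\in J}A_i(q)^{\lambda_i}$. The product is continuous and is positive at the uniform law, so $A_i:=A_i(q)>0$ for $i\in J$. We first show Augustin's fixed-point equation,
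$$q(a)^s=u(a):=\sum_{i\in J}\lambda_i\,\frac{\tau_i(a)^s}{A_i}\qquad\text{for every }a.\tag{5}$$

The function $f(v)=\sum_{i\in J}\lambda_i\log\langle v,\tau_i^s\rangle$ is nondecreasing in $v$. Hence $v=q^{1-s}$ maximises it over the convex set $\{v\ge0:\|v\|_{1/(1-s)}\le1\}$. Its gradient at $v$ is $u$, so $\langle u,v'\rangle\le\langle u,v\rangle=1$ for every $v'$ in that set. Thus $\|u\|_{1/s}=1$, and Hölder's inequality is tight for $u$ and $v$. Its equality case gives $u^{1/s}=v^{1/(1-s)}=q$, which is (5).

If $q(a_t)>0$, replace $W_i$ by $W_i\,\tau_i(a_t)^s/(A_i\,q(a_t)^s)$ for $i\in J$, and leave the other $W_i$ at zero. By (5) the sum is unchanged. For $i\in J$, both sides of the claimed identity are multiplied by $\tau_i(a_t)$. For $i\notin J$, both sides remain zero.

If $q(a_t)=0$, leave $W$ unchanged. By (5), $\tau_i(a_t)=0$ for all $i\in J$, so $L_{\hat q}$ and every $L_i$ now vanish. □

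**Proof of Theorem 1.** Both parts use $\sum_kz_k^{1/s}\le(\sum_kz_k)^{1/s}$ for $z_k\ge0$. Note that $L_\theta>0$ almost surely under $\mathbb P_\theta$.

(i) For $k\neq\theta$ let $A_{k,t}=\sum_a\tau_\theta(a\mid h_t)^{1-s}\tau_k(a\mid h_t)^s$. Let $M_k$ be the product over $t\le N$ of
$$A_{k,t}^{-1}\big(\tau_k(a_t\mid h_t)/\tau_\theta(a_t\mid h_t)\big)^s,$$
with the factor set to 1 when $A_{k,t}=0$. Then $M_k$ is a $\mathbb P_\theta$-martingale starting at 1, and almost surely $L_k/L_\theta=M_k^{1/s}e^{-K_N(\tau_\theta,k)}$. Dividing (1) by $p_\theta L_\theta$ gives
$$r_\theta(\pi_b)\le r_\theta(\pi)+\Big(\sum_{k\ne\theta}(p_k/p_\theta)^sM_k\Big)^{1/s}\max_{k\ne\theta}r_k(\pi)e^{-K_N(\tau_\theta,k)}.$$
The sum is a nonnegative martingale starting at $S$. Apply Ville's inequality.

(ii) Lemma 1 gives $p_kL_k=W_k^{1/s}L_{\hat q}e^{-K_N(\hat q,k)}$, and $\sum_kW_k^{1/s}\le(\sum_kp_k^s)^{1/s}=p_\theta(1+S)^{1/s}$. So (1) yields
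$$r_\theta(\pi_b)\le\frac{L_{\hat q}}{L_\theta}\,(1+S)^{1/s}\max_kr_k(\pi)e^{-K_N(\hat q,k)}.$$
The ratio $L_{\hat q}/L_\theta$ is a nonnegative $\mathbb P_\theta$-supermartingale starting at 1. Apply Ville's inequality. □

**Proof of Theorem 2(i).** *Upper bound.* Apply Lemma 1 with $w_i=1$, treating a whole episode as one action with law $P_i$. Given $y\in\mathcal Y^E$, let $q_1,\dots,q_E$ be the laws that $\hat q$ plays along $y$, and let $\bar q$ be their average.

The map $q\mapsto D_{1-s}(q\|P_i)$ is convex, being $-1/s$ times the logarithm of a concave function. Hence $K_E(\hat q,i)\ge ED_{1-s}(\bar q\|P_i)$. Since $W_i\le n$,
$$P_i^{\otimes E}(y)\le n^{1/s}L_{\hat q}(y)\,e^{-ED_{1-s}(\bar q\|P_i)}\qquad\text{for all }i.$$
By monotonicity and homogeneity of VI, the term of $y$ in (3) is at most $n^{1/s}L_{\hat q}(y)\Phi_{1-s}$. Each $q_e$ depends only on the earlier episodes, so $\sum_yL_{\hat q}(y)=1$. Summing over $y$ proves the bound.

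*Lower bound.* Let $q$ attain $\Phi_{1+s}$. Put $d_i=D_{1+s}(q\|P_i)$ and $J=\{i:d_i<\infty\}$. If $J$ is empty, then $\Phi_{1+s}=0$. Otherwise define, on the support of $q^{\otimes E}$,
$$Z_i=e^{Ed_i}\,P_i^{\otimes E}/q^{\otimes E}>0\quad(i\in J),\qquad Z=\min_{i\in J}Z_i.$$
Under $q^{\otimes E}$ we have $\mathbb EZ_i^{-s}=1$, so $\mathbb EZ^{-s}\le n$. Jensen's inequality gives $\mathbb EZ\ge n^{-1/s}$. For every $i\in[n]$ we have $P_i^{\otimes E}\ge q^{\otimes E}Ze^{-Ed_i}$ on that support. Therefore (3) gives $B_E\ge\Phi_{1+s}\,\mathbb EZ\ge n^{-1/s}\Phi_{1+s}$. □

Part (ii) needs a variance bound with the exact constant $c=\Lambda^2/(2\varphi(\Lambda))$. Its proof uses the interpolation argument of Bennett (1962).

**Lemma 3 (variance).** *Let $X\ge-\Lambda$ take finitely many values. Suppose that either $\mathbb EX=0$, or $\mathbb EX\ge0$ and $\mathbb EX^2\le\Lambda^2$. Then $\mathbb EX^2\le2c\log\mathbb Ee^X$.*

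*Proof.* Let $v=\mathbb EX^2/\Lambda^2$, which we may assume positive. Let $Q$ be the quadratic that meets $e^x$ at $-\Lambda$ and is tangent to it at $v\Lambda$. The interpolation error is $e^x-Q(x)=e^{\zeta}(x+\Lambda)(x-v\Lambda)^2/6$ for some real $\zeta$. So $e^x\ge Q(x)$ for $x\ge-\Lambda$.

Let $X^*$ equal $-\Lambda$ with probability $v/(1+v)$ and $v\Lambda$ otherwise. It has mean zero and the same second moment as $X$. Hence $\mathbb EQ(X)-\mathbb EQ(X^*)=Q'(0)\,\mathbb EX$, which vanishes in the first case.

In the second case $v\le1$. At the midpoint $(v-1)\Lambda/2\le0$, the derivative $Q'$ equals a secant slope of $e^x$ and is positive. The leading coefficient of $Q$ is a second divided difference of $e^x$, so $Q$ is convex and $Q'(0)>0$. In both cases, therefore,
$$\mathbb Ee^X\ge\mathbb EQ(X^*)=g(\Lambda),\qquad\text{where}\quad g(x)=\frac{ve^{-x}+e^{vx}}{1+v}.$$
By Jensen's inequality $g\ge1$. The function $\log g(x)-v\varphi(x)$ vanishes at 0 and has derivative $ve^{-x}(1-1/g(x))\ge0$. Thus $\log\mathbb Ee^X\ge v\varphi(\Lambda)=\mathbb EX^2/(2c)$. □

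**Proof of Theorem 2(ii).** All $P_i$ have the same support. We restrict $\mathcal Y$ to it, which changes neither $B_E$ nor $\Phi_1$. By Proposition 1, $0\le\Gamma<\infty$. The stated range of $c$ follows from $x^2/(2+x)\le\varphi(x)\le x^2/2$ for $x\ge0$.

*Left inequality.* If $\Gamma\le c\log n$, the left side is at most zero and there is nothing to prove. Otherwise put $s=\sqrt{\log n/(c\Gamma)}$ and $\gamma=cs$, so that $s\le\gamma<1$.

Fix a probability vector $\lambda$ on $[n]$ and a point $y$. Let $\psi(x)=\log\sum_i\lambda_i\big(P_i(y)/G_\lambda(y)\big)^x$, so that $\psi(0)=\psi'(0)=0$. The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of a variable whose range has length at most $\Lambda$. Hence $\psi'''\ge-\Lambda\psi''$, as in Bach (2010).

It follows that the ratio of $\psi''(x)$ to $\frac{d^2}{dx^2}\varphi(\Lambda x)=\Lambda^2e^{-\Lambda x}$ is nondecreasing. Two applications of the monotone form of l'Hôpital's rule show that $\psi(x)/\varphi(\Lambda x)$ is nondecreasing for $x>0$. Therefore $\psi(s)\le\psi(1)\varphi(\Lambda s)/\varphi(\Lambda)\le cs^2\psi(1)$. Equivalently, at every $y$,
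$$\Big(\sum_i\lambda_iP_i^s\Big)^{1/s}\le G_\lambda^{1-\gamma}\Big(\sum_i\lambda_iP_i\Big)^{\gamma}.\tag{6}$$

For any law $q$,
$$\sum_i\lambda_iD_{1-s}(q\|P_i)\ \ge\ -\frac1s\log\sum_yq^{1-s}\sum_i\lambda_iP_i^s\ \ge\ -\log\sum_y\Big(\sum_i\lambda_iP_i^s\Big)^{1/s}\ \ge\ (1-\gamma)I(\lambda).$$
The first step is Jensen's inequality. The second is Hölder's inequality, and it produces Gallager's function. The third is (6) followed by Hölder's inequality again.

Since $\lambda$ was arbitrary, Lemma 2 gives a law $q'$ with $D_{1-s}(q\|P_i)\ge(1-\gamma)D_1(q'\|P_i)$ for all $i$. Put $z_i=e^{-ED_1(q'\|P_i)}$, and let $\pi$ attain $\mathrm{VI}((p_iz_i)_i)$. Because $\sum_ip_ir_i(\pi)\le1$, Hölder's inequality gives
$$\sum_ip_ir_i(\pi)z_i^{1-\gamma}\le\Big(\sum_ip_ir_i(\pi)z_i\Big)^{1-\gamma}\le\Phi_1^{1-\gamma}.$$
So $\Phi_{1-s}\le\Phi_1^{1-\gamma}$, and part (i) yields
$$\log(1/B_E)\ge(1-cs)\Gamma-s^{-1}\log n=\Gamma-2\sqrt{c\Gamma\log n}.$$

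*Right inequality.* Let $q^*$ attain $\Phi_1$. Put $t_i=D_1(q^*\|P_i)$ and $T=\{i:Et_i\le\Gamma'\}$. The weights $p_ie^{-Et_i}$ outside $T$ sum to at most $e^{-\Gamma'}=\Phi_1/2$. Regrets are at most 1, so
$$\mathrm{VI}\big((p_ie^{-Et_i}\mathbf 1\{i\in T\})_i\big)\ge e^{-\Gamma'}.\tag{7}$$
In particular $T$ is nonempty. By (4) and Lemma 2 there is a $\lambda$ on $T$ with $k_i:=D_1(q_\lambda\|P_i)\le t_i\le\Gamma'/E$ for all $i\in T$. By (4), also $I(\lambda)=\sum_i\lambda_ik_i\le\Gamma'/E$.

Fix $i\in T$ and consider $U=\log(P_i/G_\lambda)$ under $q_\lambda$. It satisfies
$$|U|\le\Lambda,\qquad\log\mathbb Ee^U=I(\lambda),\qquad\mathbb EU=I(\lambda)-k_i.$$
If $\mathbb EU\ge0$, Lemma 3 applied to $U$ gives $\operatorname{Var}U\le2cI(\lambda)$. If $\mathbb EU<0$, then $U-\mathbb EU\ge-\Lambda$, and Lemma 3 applied to it gives $\operatorname{Var}U\le2ck_i$. In either case $\operatorname{Var}U\le2c\Gamma'/E$.

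Now $\log(q_\lambda/P_i)=k_i+X$, where $X=\mathbb EU-U$ is centred and at most $2\Lambda$. Choose $s$ by $1/s=\frac23\Lambda+\sqrt{c\Gamma'/\log n}$. Bernstein's bound gives
$$E\,D_{1+s}(q_\lambda\|P_i)=Ek_i+\frac Es\log\mathbb Ee^{sX}\le Et_i+\frac{c\Gamma'}{1/s-2\Lambda/3}=Et_i+\sqrt{c\Gamma'\log n}.$$
Together with (7), this shows $\log(1/\Phi_{1+s})\le\Gamma'+\sqrt{c\Gamma'\log n}$. Part (i) adds $s^{-1}\log n=\frac23\Lambda\log n+\sqrt{c\Gamma'\log n}$. □

**Proof of Corollary 1.** (i) By Theorem 2(i) and Proposition 1, every limit point of $E^{-1}\log(1/B_E)$ lies in $[C_{1-s},C_{1+s}]$ for all $s\in(0,1)$. As $\alpha\downarrow1$, evaluating at a minimiser for $C_1$ shows that $C_\alpha\to C_1$. As $\alpha\uparrow1$, the lower semicontinuous functions $q\mapsto\max_{i\in T}D_\alpha(q\|P_i)$ increase on a compact set to their value at $\alpha=1$. Their minima therefore converge too.

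(ii) Proposition 1 gives $EC_1\le\Gamma\le EC_1+\log(1/\delta)$. Substitute this into Theorem 2(ii) and use $c\le1+\Lambda/2$. □

**Proof of Theorem 3.** *The values of $\Gamma$ and $C_1$.* Let $\nu$ be the uniform law on $[n]$. For every $i$,
$$\Gamma_0:=E\,D_1(\nu\|P_i)=\mu\Lambda+E\log\Big(1-\frac{1-e^{-\Lambda}}n\Big)=\mu\varphi(\Lambda)+O(\mu/n).$$
If $\lambda$ is uniform on any $m+1$ types, then
$$e^{-I(\lambda)}=\frac{n-(m+1)(1-e^{-\Lambda/(m+1)})}{n-1+e^{-\Lambda}},\qquad\text{so}\qquad E\,I(\lambda)=\mu\varphi(\Lambda)+O(\mu/m).$$
Both error terms are $o(1)$ for the stated choices of $m$.

By (4), for any $q$ at most $m$ types have $D_1(q\|P_i)<I(\lambda)$. Combining this with the choice $q=\nu$ gives $E\,I(\lambda)\le EC_1\le\Gamma_0$ and
$$\tfrac{n-m}n\,e^{-\Gamma_0}\le\Phi_1\le\tfrac{n-m}n\,e^{-E\,I(\lambda)}.$$
This proves the stated values. With $\sigma=\sqrt{2\mu\log n}$, it follows that
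$$2\sqrt{c\Gamma\log n}=(1+o(1))\Lambda\sigma,\qquad\Gamma-\Gamma_0=O(\log n)=o(\sigma).\tag{8}$$

*The regret in terms of counts.* Let $N_i$ count the occurrences of symbol $i$. Then $P_i^{\otimes E}/\nu^{\otimes E}=e^{-\Gamma_0-\Lambda(N_i-\mu)}$. From now on probabilities and expectations are under $\nu^{\otimes E}$, and (3) becomes
$$B_E=\frac{e^{-\Gamma_0}}n\ \mathbb E\Big[\mathrm{VI}\big((e^{-\Lambda(N_i-\mu)})_i\big)\Big].\tag{9}$$

Each $N_i$ is binomial with parameters $\mu n$ and $1/n$. For an integer $j=\mu\pm\xi\sigma+O(1)$ we have $|j-\mu|=o(\mu)$, and Stirling's formula gives
$$\mathbb P(N_i=j)=(1+o(1))\frac{e^{-\mu}\mu^j}{j!}=\exp\Big(-(1+o(1))\frac{(j-\mu)^2}{2\mu}-O(\log\mu)\Big)=n^{-\xi^2+o(1)}.$$
Hence the numbers $M_\pm=\#\{i:\pm(N_i-\mu)\ge\xi\sigma\}$ satisfy $\mathbb EM_\pm\ge n^{1-\xi^2-o(1)}$.

*Part (i).* Negative association gives $\operatorname{Var}M_-\le\mathbb EM_-$. Since $m=o(\mathbb EM_-)$, Chebyshev's inequality shows that $M_-\ge m+1$ with probability at least $\frac12$ for large $n$. On that event every shortlist omits an entry of size at least $e^{\Lambda\xi\sigma}$. By (9),
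$$\log(1/B_E)\le\Gamma_0-\Lambda\xi\sigma+\log(2n).$$
Now apply (8).

*Part (ii).* For $m=n-1$, the value of identification in (9) is $e^{-\Lambda(\max_iN_i-\mu)}$. It is at most 1 because the counts average to $\mu$, and it is at most $e^{-\Lambda\xi\sigma}$ when $M_+\ge1$. Negative association gives $\mathbb P(M_+=0)\le e^{-\mathbb EM_+}$, which is at most $e^{-\Lambda\xi\sigma}$ for large $n$. By (9) and $n\geq2$,
$$\log(1/B_E)\ge\Gamma_0+\Lambda\xi\sigma.$$
Now apply (8). □
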